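# Mechanisms for Bundled Information Elicitation: The Truth, and Little Else

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of information may hold a secret that affects its beliefs. Zohar and Rosenschein showed that a buyer who does not ask for the secret may be unable to obtain the truth, and that maximizing the chance of obtaining it is NP-hard. We ask what happens when $n$ independent transactions are settled by one message and one payment.

Suppose that the seller's belief about the verifying outcome determines the value being sold. We give an efficiently computable scheme that asks for no secrets, and under which the total number of lies in any best response is bounded independently of $n$. The lies disappear if the seller also reports anonymous counts of its secrets.

For rational beliefs of full support, and a penalty of at least one unit per lie, we determine the price of exact truth. The least payment variance of an anonymous mechanism is $\Theta(n^r)$, where $r$ is the number of independent outcomes needed to verify a single transaction. If $r\ge2$ and payments are polynomially bounded, the least information about the secrets leaked by any exactly truthful mechanism is $\Theta(\log n)$ bits.

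## Introduction

Goods are said to be cheaper by the dozen. We shall see that this also holds for information, when the price is measured in secrets.

Consider an expert who can tell whether a coin is fair. It will sell this fact, but it does not want to say which way a biased coin leans. The buyer may toss the coin once. No payment scheme makes the truth strictly best in every case, because a toss of a fair coin is distributed like a toss of a coin biased in a random direction. Any payments that attract both kinds of biased coin to one answer attract the fair coin too.

This obstacle was studied in (Zohar & Rosenschein 2006). That paper considers single-use and reusable mechanisms, and shows that both must sometimes fail and are hard to optimize. In both, each transaction is paid for on its own.

Now suppose that the expert examines a million coins, each with its own secret and each tossed once. If the coins are paid for separately, a constant fraction of the answers is unreliable or else the disclosure grows linearly. Is this necessary? The coins are independent, so no toss says anything about another coin, and bundling may seem useless. In fact it removes almost the whole obstacle.

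### Our Setting

A buyer purchases $n$ values from a risk-neutral seller. The seller sends a single message. The buyer then observes one outcome per value and makes a single payment. There is no trusted third party and no follow-up question. The seller may coordinate its lies across transactions in any way it likes.

### Contribution of the Paper

Let $K$ be the number of possible value–secret pairs in one transaction. Assume that different values always induce different beliefs, which is necessary for exact truthfulness. We prove the following.

1. **A bounded number of lies.** For $n\ge(4K)^4$ there is an efficiently computable scheme that asks only for the values, and whose best responses contain at most $3K$ lies in total.
2. **No lies.** The truth can be made strictly optimal if the seller also says how often each secret occurred with each value, without saying where.
3. **The price in risk.** For rational beliefs of full support and a unit penalty per lie, the optimal payment variance of such anonymous mechanisms is $\Theta(n^r)$. Here $r$ is the number of independent outcomes that one transaction would need in order to keep its secret.
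4. **The price in secrets.** Under the same assumptions, if $r\ge2$ and payments are polynomially bounded, the optimal leakage is $\Theta(\log n)$, with or without anonymity. The bound on payments cannot be dropped, since for $r=2$ constant leakage is possible without it.

The next section presents the model. We then construct the anonymous mechanism, derive from it the mechanism that asks only for values, and prove the lower bounds. We end with related work and open questions.

## The Model

As in (Zohar & Rosenschein 2006), an *instance* is a distribution $p_{\omega,x,s}$ over an outcome $\omega\in\Omega$, a value $x\in X$ and a secret $s\in S$. The sets are finite, the probabilities are rational, $|X|\ge2$, and every value has positive probability.

A *type* is a pair $\tau=(x,s)$ of positive probability, and there are $K\le|X||S|$ types. Type $\tau$ has the value $x(\tau)$ and the *belief* $b_\tau(\omega)=Pr(\omega\mid x,s)$. For each $v\in X$ we fix a type $\tau_v$ with value $v$. The instance is *distinguishable* if types with different values have different beliefs. It has *full support* if $b_\tau(\omega)>0$ for all $\tau,\omega$.

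A *bundle* consists of $n$ independent copies of the instance. The seller knows the *state* $t=(t_1,\dots,t_n)$, a vector of types whose vector of values is $x(t)$. The *histogram* of $t$ counts the occurrences of each type. Asymptotic notation refers to a fixed instance and $n\to\infty$.

### Proper Payment Schemes

A *scheme* has a finite set of messages. Each message $m$ contains a report $y(m)\in X^n$, and is paid $u(m,\vec\omega)$ when the outcomes are $\vec\omega$. In a *partial revelation scheme* the message is just the report. We write

$$U(m,t)=\sum_{\vec\omega}u(m,\vec\omega)\prod_i b_{t_i}(\omega_i),\qquad G(t)=\max_m U(m,t).$$

A message attaining $G(t)$ is a *best response*. A *lie* is a position at which the report differs from $x(t)$, and $d(y,x(t))$ is the number of lies.

**Definition 1.** *A scheme is* proper *if for all $m$ and $t$,*

$$U(m,t)\le G(t)-d(y(m),x(t)).\tag{1}$$

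Any scheme whose best responses are all truthful becomes proper after rescaling, so (1) only fixes the unit of money. States with the same beliefs have the same best responses. Proper schemes can therefore exist only for distinguishable instances.

**Definition 2.** *A* mechanism *is a scheme together with a strategy that assigns to each state a distribution over its best responses. It is* anonymous *if this distribution depends only on $x(t)$ and the histogram of $t$.*

Let $M$ be the message sent. The *risk* of a mechanism is $E[\mathrm{Var}(u(M,\vec\omega)\mid t)]$. Its *leakage* is the conditional mutual information $I(M;t\mid x(t),\vec\omega)$, measured with natural logarithms. This is what the buyer learns about the secrets beyond what the values and outcomes already tell it.

### The Degree of an Instance

**Definition 3.** *The* degree *$r$ of a distinguishable instance is the least $k$ for which there are polynomials $q_v$, $v\in X$, of degree at most $k$ with*

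$$q_{x(\tau)}(b_\tau)>q_v(b_\tau)\qquad\forall\tau,\ \forall v\ne x(\tau).\tag{2}$$

Polynomials of degree at most $k$ are exactly the expected payments that can be based on $k$ independent draws from a belief. Thus $r$ is the number of observations needed to elicit the value directly, in the sense of (Casalaina-Martin et al. 2017). We have $r\ge1$, with equality iff a single transaction has a proper partial revelation scheme.

We also have $r\le K-1$. Take a linear function $\ell$ with distinct values on distinct beliefs. Lagrange interpolation in the variable $\ell(b)$ gives polynomials of degree at most $K-1$ with

$$q_v(b_\tau)=1\ \text{ if }x(\tau)=v,\qquad q_v(b_\tau)=0\ \text{ otherwise.}\tag{3}$$

The coin example has $r=2$. For a harder example, take two outcomes and $2k$ equally likely beliefs whose values alternate between 0 and 1 along the line. Then $r=2k-1$, and a single transaction can be made truthful with probability only $\frac12+\frac1{2k}$.

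The following observation carries the one-transaction obstacle into a bundle.

**Lemma 1.** *Let $r\ge2$. Fix a scheme, a position $i$, the types $t_{-i}$ at the other positions, and a message $m_v$ for each $v\in X$. There are a type $\tau$ and a value $v\ne x(\tau)$ such that $U(m_{x(\tau)},t)\le U(m_v,t)$ in the state $t=(\tau,t_{-i})$.*

**Proof:** Each $U(m_v,t)$ is linear in the belief at position $i$. If the claim failed, these linear functions would satisfy (2). □

## Anonymous Revelation Mechanisms

We would like to pay $q_{y_i}(b_{t_i})$ at each position, but a single outcome only produces linear functions of the belief. Our plan is to have the seller predict a *product* over all positions that share a report. Under a suitable score, the value of an optimal prediction is minus the logarithm of the product's mean. That logarithm splits into one nonlinear term per position, so we first express polynomials through logarithms.

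For $\ell:\Omega\to\mathbb R$ we write $\ell(b)=\sum_\omega\ell(\omega)b(\omega)$.

**Lemma 2.** *Let $q_v$, $v\in X$, be polynomials of degree at most $k$, where $k\ge1$. There are functions $\ell_1,\dots,\ell_J:\Omega\to[-1,1]$ and a constant $C\ge1$ with the following property. For every $0<\epsilon\le\frac12$ there are coefficients $|\gamma_{v,j}|\le C\epsilon^{-k}$ such that*

$$\psi_v(b)=-\sum_j\gamma_{v,j}\ln(1+\epsilon\ell_j(b))$$

*satisfies $|\psi_v(b)-q_v(b)|\le C\epsilon$ for all distributions $b$ on $\Omega$.*

**Proof:** By polarization, each $q_v$ is a linear combination of powers $\ell(b)^d$ with $1\le d\le k$ and $|\ell|\le1/k$. Constant terms are obtained from a constant $\ell$. For $|z|\le1/k$, the mean value theorem for finite differences gives

$$\sum_{j=1}^d(-1)^{d-j}\binom dj\ln(1+j\epsilon z)=\frac{(-1)^{d-1}(d-1)!\,(\epsilon z)^d}{(1+\xi)^d}$$

for some $|\xi|\le\epsilon$. Hence $z^d$ is within $O(\epsilon)$ of a combination of these logarithms with coefficients $O(\epsilon^{-d})$. Take as $\ell_1,\dots,\ell_J$ the multiples $\ell,2\ell,\dots,k\ell$ of the functions used. □

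Put $f_j=1+\epsilon\ell_j$, $A=2C\epsilon^{-k}$ and $w_{v,j}=A+\gamma_{v,j}>0$. A *table* for a report $y$ is an array of nonnegative integers $N_{v,\tau}$ with $\sum_\tau N_{v,\tau}=|\{i:y_i=v\}|$. It is *correct* in state $t$ if $N_{v,\tau}=|\{i:y_i=v,\ t_i=\tau\}|$.

**Algorithm 1 [Product Payments]:**

1. Receive a report $y$ and a table $N$ for it, and observe $\vec\omega$.
2. For all $v,j$ compute
$$Z_{v,j}=\prod_{i:\,y_i=v}f_j(\omega_i),\qquad a_{v,j}=\prod_\tau f_j(b_\tau)^{N_{v,\tau}}.$$
3. Pay $-\sum_{v,j}w_{v,j}\left(Z_{v,j}/a_{v,j}-1+\ln a_{v,j}\right)$.

**Lemma 3.** *Let $\phi(b)=-A\sum_j\ln f_j(b)$. Under Algorithm 1,*

$$U((y,N),t)\le\sum_i\big(\phi(b_{t_i})+\psi_{y_i}(b_{t_i})\big),\tag{4}$$

*with equality if $N$ is correct.*

**Proof:** By independence, $Z_{v,j}$ has mean $\mu_{v,j}=\prod_{i:y_i=v}f_j(b_{t_i})$. For positive $\mu,a$ we have $\mu/a-1+\ln a\ge\ln\mu$, with equality at $a=\mu$. The weights are positive, so the expected payment is at most

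$$-\sum_{v,j}w_{v,j}\ln\mu_{v,j}=-\sum_i\sum_j(A+\gamma_{y_i,j})\ln f_j(b_{t_i}).$$

This is the right side of (4). A correct table gives $a_{v,j}=\mu_{v,j}$. □

The large constant $A$ makes every weight positive, so the seller wants to predict every product correctly. It does not distort the report, because $\sum_i\phi(b_{t_i})$ is the same however the positions are grouped.

**Proposition 1.** *For every distinguishable instance of degree $r$ and every $n$, there is a proper anonymous mechanism with leakage at most $K\ln(n+1)$. It can be chosen to have risk $O(n^r)$. Alternatively, it can be chosen so that all payments are $O(n^r)$ in absolute value.*

**Proof:** Scale polynomials of degree at most $r$ so that every gap in (2) is at least 2, and use Algorithm 1 with $\epsilon\le\epsilon_0=1/(2C)$. Then $\psi_{x(\tau)}(b_\tau)\ge\psi_v(b_\tau)+1$ for $v\ne x(\tau)$. By Lemma 3, the true report with its correct table is a best response, and (1) holds. Let the seller send this message. Its table is just the histogram, which takes at most $(n+1)^K$ values. This gives anonymity and the leakage bound.

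With $\epsilon=\epsilon_0/\sqrt n$ the weights are $O(n^{r/2})$. For a correct table,

$$E\big[(Z_{v,j}/a_{v,j})^2\big]=\prod_{i:y_i=v}\Big(1+\frac{\mathrm{Var}\,f_j(\omega_i)}{f_j(b_{t_i})^2}\Big)\le(1+4\epsilon^2)^n\le e.$$

The payment has a bounded number of terms, so its variance is $O(n^r)$ in every state.

With $\epsilon=\epsilon_0/n$ the weights are $O(n^r)$, and all $Z_{v,j}$ and $a_{v,j}$ lie in $[\frac12,2]$. Every payment is then $O(n^r)$. □

## Partial Revelation Mechanisms

We now return to the original rules, under which the seller reports only values. The table is short, so the seller can write it into its report by telling a few lies. Lemma 3 ensures that many lies never pay.

**Proposition 2.** *For every distinguishable instance and $n\ge(4K)^4$, there is a partial revelation scheme in which every best response, in every state, contains at most $3K$ lies. Its payments are computable in time polynomial in $n$ and the size of the instance.*

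**Proof:** Let $k_1=\lceil\frac12\log_2(n+1)\rceil$ and $k_2=\lceil\log_2(K+1)\rceil\le K$. Call the first $k_2$ positions *free* and the others *scored*. Among the scored positions choose $2K$ disjoint blocks of size $2^{k_1+k_2}-1$. They fit, since $2^{k_1}\le3\sqrt n$ and $2^{k_2}\le2K$, so their total size is at most $12K^2\sqrt n\le3n/4$.

Assign a bit to each value so that both bits are used, and fix for each $x$ a value $\bar x$ with the other bit. Index the positions of each block by the nonzero vectors of $\mathbb F_2^{k_1+k_2}$. The block's *checksum* is the sum of the indices at which the report has bit 1. Starting from the truth, the seller can obtain any checksum by changing at most one $x_i$ to $\bar x_i$. The block's *record* is either "no change" or the type at the changed position, and it takes $k_2$ bits.

The histogram of the scored positions takes $2Kk_1$ bits, which we cut into $2K$ equal pieces. The *intended report* is built one block at a time. The checksum of block $j$ is set to piece $j$, followed by the record of block $j-1$ (or by zeros if $j=1$). The last record is written in the free positions. The remaining positions are reported truthfully.

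Given any report, the buyer reads off a histogram and $2K$ records. It forms the truthful table for this histogram, and for each record $\tau=(x,s)$ it moves one unit from entry $(x,\tau)$ to entry $(\bar x,\tau)$. If this fails to give a table for the scored part of the report, it substitutes an arbitrary one. It then pays by Algorithm 1 on the scored positions, with the polynomials (3) and $\epsilon=1/(20KCn)$.

Let $\Phi(t)$ be the right side of (4) for the true report on the scored positions. Each scored lie lowers that right side by an amount between $1-\frac1{10K}$ and $1+\frac1{10K}$. The intended report has at most $2K$ scored lies, and it yields the correct table. It therefore earns at least

$$\Phi(t)-2K\left(1+\tfrac1{10K}\right).$$

A report with more than $2K$ scored lies earns at most

$$\Phi(t)-(2K+1)\left(1-\tfrac1{10K}\right),$$

whichever table it yields. This is smaller by at least $\frac12$. A best response thus has at most $2K+k_2\le3K$ lies.

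For efficiency, number the outcomes $0,\dots,|\Omega|-1$ and take $\ell(\omega)$ proportional to $z^\omega$. Two distinct beliefs agree on $\ell$ for fewer than $|\Omega|$ values of $z$, so some positive integer $z\le K^2|\Omega|$ separates all of them. The polynomials (3) are already combinations of powers of $\ell$. Hence $J$ is polynomial in $K$, and $C$, $\epsilon$ and the weights can be computed as rationals of polynomial length. Finally, the gap of $\frac12$ lets us evaluate the logarithms with a total payment error of $\frac15$. □

### The Optimal Confidence Level

Define the *confidence* of a partial revelation scheme as the expected fraction of correct answers when the seller breaks ties against the buyer. Let $\theta^{(n)}$ be the best confidence for a bundle of size $n$. Then $\theta^{(1)}$ is the single-use optimum, which is NP-hard to compute (Zohar & Rosenschein 2006). The limit for large bundles has a simple formula. Let

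$$\theta^*=\sum_b\max_x Pr(\text{the belief is }b\text{ and the value is }x).$$

**Proposition 3.** *For every instance and $n\ge(4K)^4$ we have $\theta^*-3K/n\le\theta^{(n)}\le\theta^*$. For a distinguishable instance, $\theta^{(n)}=1$ if $r=1$, and $\theta^{(n)}=1-\Theta(1/n)$ if $r\ge2$.*

**Proof:** If ties are broken in a fixed order, the report is a function of the beliefs. By independence, each answer is then correct with probability at most $\theta^*$. Breaking ties against the buyer does no better.

The proof of Proposition 2 applies to any assignment of values to types that depends only on the belief. Assigning to each belief its most likely value gives the lower bound.

For a distinguishable instance $\theta^*=1$. If $r=1$, the buyer can pay for each transaction separately. If $r\ge2$, apply Lemma 1 with $m_v=(v,x(t_{-i}))$. For every $t_{-i}$, some type at position $i$ has a best response other than the truth. Hence $1-\theta^{(n)}\ge\min_\tau Pr(\tau)/n$. □

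### Investment and Individual Rationality

In the original model the seller initially knows only its secrets, and it pays $c$ for each value it learns. Suppose that $Pr(x\mid s)\le1-\delta$ for all $x,s$, where $\delta>0$. A seller that skips $k$ values in expectation, even adaptively, gives at least $\delta k$ wrong answers in expectation. Multiply all payments by $\alpha>4c/\delta$.

Under a proper scheme, skipping saves $ck$ and loses at least $\alpha\delta k$, so the seller learns every value.

Under the scheme of Proposition 2, learning every value earns at least $\alpha(E\Phi-3K)-cn$. A strategy with $W$ expected wrong answers earns at most $\alpha(E\Phi+1-(W-K)/2)-c(n-W/\delta)$. Every optimal strategy therefore has $W=O(K)$.

In both cases, adding a constant to the payments ensures individual rationality.

## The Price of Exact Truth

### Risk

The exponent in Proposition 1 is optimal. An anonymous mechanism can do without repeated observations, but each one it replaces costs a factor of $n$ in variance.

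**Proposition 4.** *For a distinguishable instance with full support and degree $r$, the least risk of a proper anonymous mechanism is $\Theta(n^r)$.*

**Proof:** Only the lower bound remains. We find a bounded set of lies that is very hard to detect.

1. **A balanced set of lies.** The linear system (2) has no solution of degree at most $r-1$. By Gordan's theorem of the alternative, there are $\lambda_{\tau,v}\ge0$ for $v\ne x(\tau)$, not all zero, such that
$$\sum_{\tau,v}\lambda_{\tau,v}\big(q_{x(\tau)}(b_\tau)-q_v(b_\tau)\big)=0$$
for all polynomials $q_v$ of that degree. The beliefs are rational, so we may take the $\lambda_{\tau,v}$ to be integers.

   List each pair $(\tau,v)$ exactly $\lambda_{\tau,v}$ times, as pairs $(t_i,y_i)$ indexed by a fixed set $\Lambda$ of positions. For every $v$ and every polynomial $q$ of degree below $r$,
$$\sum_{i\in\Lambda:\,x(t_i)=v}q(b_{t_i})=\sum_{i\in\Lambda:\,y_i=v}q(b_{t_i}).\tag{5}$$
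The case $q=1$ shows that these types can be permuted into types $t'_i$ with $x(t'_i)=y_i$.

   Fix a histogram in which each type $\tau$ occurs at least $nPr(\tau)/2$ times. Such histograms have total probability tending to 1. For large $n$, extend $t$ and $t'$ to states with this histogram that agree outside $\Lambda$. Let $R$ be the risk conditional on this histogram. It suffices to bound $R$ below by a positive constant times $n^r$, uniformly over these histograms.

2. **Symmetrization.** Let $\bar u(t,\vec\omega)$ be the payment averaged over the strategy at $t$. For a uniform permutation $\sigma$ of the $n$ positions, set
$$g(\vec\omega)=E_\sigma\,\bar u(\sigma t',\sigma\vec\omega).$$
Write $E_t$ and $\mathrm{Var}_t$ for the mean and variance over outcomes in state $t$. Messages sent at $\sigma t'$ are optimal there, and contain a lie at $\sigma t$. Since $\sigma t$ and $\sigma t'$ have the same distribution, (1) gives
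$$E_{t'}g-E_tg\ge1.$$
Convexity of the variance gives $\mathrm{Var}_{t'}g\le R$. By anonymity, $g$ is invariant under permutations that preserve $x(t')$.

   Let the block $B_v$ consist of the positions $i\in\Lambda$ with $y_i=v$, together with the positions outside $\Lambda$ of type $\tau_v$. Its size is linear in $n$. Let $P$ and $Q$ be the distributions of the outcomes in states $t'$ and $t$ respectively, after a uniform shuffle inside each block. Shuffling does not change $g$, so the Cauchy-Schwarz inequality gives
$$1\le(E_Pg-E_Qg)^2\le R\,\chi^2,\qquad\chi^2=\sum_{\vec\omega}\frac{(Q(\vec\omega)-P(\vec\omega))^2}{P(\vec\omega)}.\tag{6}$$

3. **The shuffled outcomes are close.** Fix $v$ and write $b=b_{\tau_v}$. For $i\in\Lambda\cap B_v$ let $h_i=b_{t_i}/b-1$, which has mean zero under $b$. Before shuffling, the outcomes in $B_v$ have density $\prod_{i\in\Lambda\cap B_v}(1+h_i(\omega_i))$ with respect to independent draws from $b$. After shuffling the density is
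$$F_v=\sum_{k=0}^{|\Lambda\cap B_v|}\binom{|B_v|}k^{-1}\sum_{H\subseteq B_v,\ |H|=k}e_k(\vec\omega_H),$$
where
$$e_k(o_1,\dots,o_k)=\frac1{k!}\sum_{\text{distinct }i_1,\dots,i_k\in\Lambda\cap B_v}h_{i_1}(o_1)\cdots h_{i_k}(o_k).$$
Define $F'_v$ and $e'_k$ in the same way from $t'$.

   The symmetric function $e_k$ is determined by the polynomial $\sum_oe_k(o)z_{o_1}\cdots z_{o_k}$ in $z\in\mathbb R^\Omega$. This is the $k$th elementary symmetric polynomial of the numbers $h_i\cdot z$. By Newton's identities it is determined by their first $k$ power sums. Each $h_i\cdot z$ is affine in $b_{t_i}$, so (5) gives $e_k=e'_k$ for $k<r$.

   Terms belonging to different sets $H$ are orthogonal under independent draws from $b$. In the corresponding $L^2$ norms,
$$\|F_v-F'_v\|^2=\sum_{k=r}^{|\Lambda\cap B_v|}\binom{|B_v|}k^{-1}\|e_k-e'_k\|^2=O(n^{-r}).$$
By full support and the bounded size of $\Lambda$, all $F_v$ and $F'_v$ lie between two positive constants. Under both $P$ and $Q$ the blocks and the remaining positions are independent, and the remaining positions have the same distribution. Hence
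$$\chi^2=O\Big(\big\|\textstyle\prod_vF_v-\prod_vF'_v\big\|^2\Big)=O(n^{-r}).$$
Together with (6), this proves the bound. □

### Leakage

Without anonymity, one might hope to replace the histogram by something much shorter, such as a few parity bits. With payments of polynomial size this is impossible.

We use Theorem 2 of (Kane 2014), which states the following. Let $f$ be the sign of a polynomial of degree $k$ on $\{-1,1\}^\nu$, where $\nu>1$. At a uniform point, the expected number of coordinates whose flip changes $f$ is at most $\sqrt\nu\,(\log\nu)^{O(k\log k)}2^{O(k^2\log k)}$.

**Proposition 5.** *Consider a distinguishable instance with full support and $r\ge2$, and let $\kappa=\min_{\tau,\omega}Pr(\tau,\omega)^2$. For every fixed $a>0$, every proper mechanism with $|u|\le n^a$ has leakage at least $(\kappa/40-o(1))\ln n$. For fixed $a>r$, the least leakage of such a mechanism is therefore $\Theta(\log n)$.*

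**Proof:** The upper bound is Proposition 1. For the lower bound, let $I$ be the leakage and let $L=\lceil n^{1/10}\rceil$.

1. **Low leakage gives short lists.** Let $\rho(t,\vec\omega)$ be the probability that the distribution of $M$ given $(x(t),\vec\omega)$ assigns to the best responses at $t$. Given $t$ itself, $M$ is surely such a response. The data processing inequality for relative entropy therefore gives $E\ln(1/\rho)\le I$.

   For each vector of values and vector of outcomes, draw a list of $L$ independent messages from the conditional distribution of $M$. Say that $(t,\vec\omega)$ is *missed* if the list for $(x(t),\vec\omega)$ contains no best response at $t$. By Markov's inequality this has probability at most
$$E(1-\rho)^L\le Pr(\rho<L^{-1/2})+e^{-\sqrt L}\le\frac{2I}{\ln L}+e^{-\sqrt L}.\tag{7}$$
Fix lists that achieve this bound. Let $m_{\vec\omega}(t)$ be a best response at $t$, taken from the list whenever possible.

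2. **The message must change often.** Draw $(t,\vec\omega)$ and a uniform position $i$. Obtain $t'$ by redrawing $t_i$ conditionally on its value and on $\omega_i$. Then $(t',\vec\omega)$ has the same distribution and the same list as $(t,\vec\omega)$. A *jump* is the event
$$U(m_{\vec\omega}(t),t')\le G(t')-1.$$
Condition on $\vec\omega$, $i$ and $t_{-i}$, and apply Lemma 1 to the messages $m_v=m_{\vec\omega}(\tau_v,t_{-i})$. It gives a type $\tau$ at which $m_{x(\tau)}$ is no better than a message containing a lie. By (1), a jump occurs when $t_i=\tau_{x(\tau)}$ and $t'_i=\tau$. A jump therefore has probability at least $\kappa$.

3. **Two fixed messages rarely trade places.** Condition on the values and the outcomes, and fix messages $m,m'$. Put $D(t)=U(m,t)-U(m',t)$. We claim that, uniformly in these choices,
$$Pr\big(D(t)\ge0\text{ and }D(t')\le-1\big)\le n^{-1/4+o(1)}.\tag{8}$$

   Draw two conditionally independent states $t^+,t^-$. A vector $z\in\{-1,1\}^n$ selects one of their two types at each position. For uniform $z$, the states selected by $z$ and by $z$ with coordinate $i$ flipped are distributed as $(t,t')$. Fix $t^\pm$ and regard $D$ as a multilinear polynomial $\sum_H\hat D_H\prod_{j\in H}z_j$, in which position $j$ has the belief
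$$\tfrac{1+z_j}2\,b_{t_j^+}+\tfrac{1-z_j}2\,b_{t_j^-}.$$
Let $\beta=\min_{\tau,\omega}b_\tau(\omega)$. This belief is still a probability vector when $|z_j|\le1+\beta$. Hence $|D|\le2n^a$ on the enlarged cube, and Parseval's identity gives
$$\sum_H(1+\beta)^{2|H|}\hat D_H^2\le4n^{2a}.$$

   Choose $i$ by first choosing a uniform set $V$ of $\lfloor\sqrt n\rfloor$ positions, and then a uniform member of $V$. Let $k=\lceil4a\rceil+1$, and let $D_V$ keep the terms of $D$ with $|H\cap V|\le k$. We have
$$Pr(|H\cap V|>k)\le\binom{|H|}{k+1}n^{-(k+1)/2}\le(1+\beta)^{|H|}(\beta\sqrt n)^{-(k+1)}.$$
Thus $E(D-D_V)^2=O(1/n)$. Except with probability $O(1/n)$, we have $|D-D_V|<\frac12$ both at $z$ and at its flip. In that case the event in (8) forces $D_V+\frac12$ to change sign.

   Once $V$ and the coordinates outside it are fixed, $D_V+\frac12$ has degree at most $k$ in $|V|$ variables. By Kane's theorem, a sign change has probability at most $|V|^{-1/2+o(1)}$. This proves (8).

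If a jump occurs and neither state is missed, the event in (8) holds for one of the $L^2$ pairs in the list. Therefore

$$\kappa\le\frac{4I}{\ln L}+2e^{-\sqrt L}+L^2n^{-1/4+o(1)}\le\frac{40I}{\ln n}+o(1).$$

□

The restriction on payments is essential. The next construction replaces the spherical payments of (Zohar & Rosenschein 2006) by a product of matrices.

**Proposition 6.** *For every distinguishable instance with $r=2$ there are proper mechanisms, with no bound imposed on payments, whose leakage is bounded independently of $n$.*

**Proof:** Since $\sum_\omega b(\omega)=1$, we may take the polynomials in (2) to be quadratic forms. Adding a common multiple of $\|b\|^2$ makes them positive definite, so $q_v(b)=\|A_vb\|^2$ for square matrices $A_v$. Let $\rho<1$ be the largest ratio $\|A_vb_\tau\|/\|A_{x(\tau)}b_\tau\|$ with $v\ne x(\tau)$.

Take real symmetric matrices $\Gamma_\omega$, $\omega\in\Omega$, that anticommute and square to the identity. The standard Clifford algebra construction provides them in dimension $2^{|\Omega|}$. The matrix $\Gamma(z)=\sum_\omega z_\omega\Gamma_\omega$ then multiplies every length by $\|z\|$. Fix a unit vector $e_0$. Fix also a finite set $\mathcal E$ of unit vectors such that every unit vector has inner product greater than $\rho$ with some member of $\mathcal E$.

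The seller sends a report $y$ and a vector $e\in\mathcal E$, and is paid

$$e\cdot\Gamma(A_{y_1}\vec\delta_{\omega_1})\cdots\Gamma(A_{y_n}\vec\delta_{\omega_n})\,e_0,$$

where $\vec\delta_\omega$ is the indicator vector of $\omega$. By independence, taking expectations replaces each $\vec\delta_{\omega_i}$ by $b_{t_i}$. The expected payment is thus the inner product of $e$ with a vector of length $\prod_i\|A_{y_i}b_{t_i}\|$.

Let $W$ be this length for the true report. The truth with a suitable $e$ earns more than $\rho W$, while any false report earns at most $\rho W$. After rescaling the scheme is proper, and its leakage is at most $\ln|\mathcal E|$. □

## Related Work

**Partial Revelation** The model and its single-transaction limitations are from (Zohar & Rosenschein 2006); see also (Zohar & Rosenschein 2008). We know of no earlier bounds on lies, risk or leakage for bundles in this model.

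**Linking Decisions** The idea of relaxing incentive constraints by linking independent problems is developed in (Jackson & Sonnenschein 2007), where reports must meet a quota. Quotas asymptotically implement exactly the cyclically monotone rules (Ball & Kattwinkel 2023), which are the rules that payments already implement in a single problem. Fixed quotas also force on the order of $\sqrt n$ false type reports, because empirical frequencies fluctuate. In our setting, linking achieves what no single-transaction payments can, and the number of lies stays bounded.

Multi-task peer prediction (Kong 2020; Zheng, Yu, & Chen 2021) also pools tasks, and Kong's payments multiply observations across tasks. The purpose there is to cope with an unknown distribution and the absence of verification.

**Property Elicitation** Eliciting a statistic with the help of auxiliary reports was studied in (Lambert, Pennock, & Shoham 2008), and directly elicitable finite questions were characterized in (Lambert & Shoham 2009). Each term of Algorithm 1 is a classical score for a mean (Savage 1971), known as the Itakura–Saito score. Our use of its optimal value is in the spirit of (Frongillo & Kash 2021), who elicit the minimum of an expected loss together with its minimizer. Repeated observations give polynomial scores (Casalaina-Martin et al. 2017; Azrieli et al. 2025). We approximate such scores with one observation per transaction, and Proposition 4 gives the exact order of the risk incurred by doing so anonymously.

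**Privacy and Proof Techniques** Our notion of anonymity resembles the shuffle model (Cheu et al. 2019), although we have no trusted shuffler and do not claim differential privacy. Writing a message into a Hamming checksum is the matrix encoding used in steganography (Westfeld 2001). That matching power sums make sums of independent variables hard to distinguish is known from (Roos 2000; Daskalakis & Papadimitriou 2015). The last step of Proposition 4 is a version of this principle.

## Conclusion and Future Research

When beliefs determine values, the failure of partial revelation is largely a result of paying for transactions separately. In a bundle, a bounded number of lies suffices, and anonymous counts of the secrets remove even those. For instances with full support we have found the optimal order of the risk of anonymous mechanisms, and of the leakage under polynomially bounded payments.

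We have not determined the optimal leakage when $r\ge3$ and payments are unrestricted. It is zero for $r=1$, bounded for $r=2$, and always $O(\log n)$, so it would be interesting to know whether degree three forces it to grow. Proposition 4 uses the rationality of the beliefs, and we do not know the right exponent without it. Finally, our lower bounds concern a single message. A buyer who may ask a follow-up question can audit a random transaction, at the cost of exposing that transaction's secret, and our leakage bound does not apply to such a buyer.

## References

Azrieli, Y.; Chambers, C.; Healy, P. J.; and Lambert, N. S. 2025. Elicitability. arXiv:2510.00879.

Ball, I., and Kattwinkel, D. 2023. Quota mechanisms: Finite-sample optimality and robustness. arXiv:2309.07363.

Casalaina-Martin, S.; Frongillo, R.; Morgan, T.; and Waggoner, B. 2017. Multi-observation elicitation. In *COLT-2017*, 449–464.

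Cheu, A.; Smith, A.; Ullman, J.; Zeber, D.; and Zhilyaev, M. 2019. Distributed differential privacy via shuffling. In *EUROCRYPT-2019*.

Daskalakis, C., and Papadimitriou, C. 2015. Sparse covers for sums of indicators. *Probability Theory and Related Fields* 162:679–705.

Frongillo, R., and Kash, I. A. 2021. Elicitation complexity of statistical properties. *Biometrika* 108(4):857–879.

Jackson, M. O., and Sonnenschein, H. F. 2007. Overcoming incentive constraints by linking decisions. *Econometrica* 75(1):241–257.

Kane, D. M. 2014. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity* 23(2):151–175. Theorem numbering follows arXiv:1210.1283.

Kong, Y. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *SODA-2020*.

Lambert, N. S.; Pennock, D. M.; and Shoham, Y. 2008. Eliciting properties of probability distributions. In *EC-2008*.

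Lambert, N. S., and Shoham, Y. 2009. Eliciting truthful answers to multiple-choice questions. In *EC-2009*.

Roos, B. 2000. Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion. *Theory of Probability and Its Applications* 45(2):258–272.

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66(336):783–801.

Westfeld, A. 2001. F5: A steganographic algorithm. In *Information Hiding 2001*.

Zheng, S.; Yu, F.-Y.; and Chen, Y. 2021. The limits of multi-task peer prediction. In *EC-2021*.

Zohar, A., and Rosenschein, J. S. 2006. Mechanisms for partial information elicitation: The truth, but not the whole truth. In *AAAI-2006*.

Zohar, A., and Rosenschein, J. S. 2008. Mechanisms for information elicitation. *Artificial Intelligence* 172(16–17):1917–1939.
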